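\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\Est}{\mathcal{E}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Variance Bounds for Maximally Coupled Resampling\\[3pt]
with Transformed Brownian Signals on the Torus}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to constants, how the variance of the coupled particle filter with maximally coupled
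resampling (MCRPF) depends on the time $n$ and the Euler step $\Delta_l$, for a class of strongly mixing
partially observed diffusions on the $d$-dimensional torus. The signal is a smooth non-affine image of a
Brownian motion with drift. The log-likelihoods are bounded in $\mathcal{C}^2$ and have a uniformly isolated
maximum, and resampling takes place at every observation. For a non-constant Lipschitz test function, small
$\Delta_l$ and any number $N\geq\Delta_l^{-1}$ of particles, $N$ times the variance is of order
$\min\{1,n^{3/2}\Delta_l^{1/2}\}$ if $d\geq2$. If $d=1$ it is smaller by the factor
$\log(2+\min\{n,\Delta_l^{-1/3}\})$. The asymptotic variance has the same order. Hence the time-uniform bounds
that Jasra and Yu proved for two other couplings do not extend to the MCRPF with any positive power of
$\Delta_l$. In this class there is no time-uniform decay for $d\geq2$. For $d=1$ the exact time-uniform rate is
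$1/\log(1/\Delta_l)$, and this decay disappears if the observations are removed. We deduce the order of the cost
of the multilevel particle filter for these models, jointly in the accuracy and the time.\\
\noindent\textbf{Key words}: Coupled Particle Filter, Lower Bound, Renewal Equation, Multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

A coupled particle filter (CPF) runs two particle filters together in order to estimate the difference between
two nearby filters. In multilevel Monte Carlo \cite{giles,mlpf} the two filters come from Euler schemes with
steps $\Delta_l=2^{-l}$ and $\Delta_{l-1}$. The method is useful when the variance of the estimated difference is
small with $\Delta_l$. Since a filter is run over many observations, one would like it to stay small for all time.

The standard CPF moves each pair of particles with a common Brownian path and draws the two ancestor indices from
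their maximal coupling \cite{chopin,jacob,mlpf}. Following Jasra and Yu \cite{jy}, we call it the MCRPF. At a
fixed time, $N$ times its variance is $\mathcal{O}(\Delta_l^{1/2})$, with a constant that depends on the time
\cite{mlpf}. In \cite{jy} a central limit theorem (CLT) is proved for the MCRPF. Under stability assumptions,
time-uniform bounds on the asymptotic variance are also given there for two other algorithms:
$\mathcal{O}(\Delta_l)$ for the maximal coupling of the predictors (MCPF), and almost $\mathcal{O}(\Delta_l)$ for
the Wasserstein coupling of \cite{ballesio}. The time behaviour of the MCRPF is examined in
\cite[Section 5.3]{jy} for constant likelihoods. The case of informative observations is left open, because the
recursion for the limiting coupling is non-linear. Both that section and \cite[Section 2.3]{sen} argue that the
MCRPF cannot remain coupled unless the common noise itself keeps the particles together. The only lower bound on
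its variance that we know of is due to Beh, Del Moral and Jasra \cite[Section 4.3]{beh}, who consider additive
noise and noiseless observations. Under a non-degeneracy condition they show that $N$ times the variance is at
least of order $\Delta_l$ for large $N$. Their bound uses the last resampling step only, and does not describe
growth in time.

We settle the question for a class of models in which the common noise neither attracts nor separates two
solutions. The signal is a Brownian motion with drift on the torus, seen through a smooth non-affine change of
variable. It is a periodic analogue of geometric Brownian motion, one of the test problems of \cite{mlpf}. The
likelihoods may vary arbitrarily in time, subject to uniform smoothness, positivity and an isolated maximum.
These filters are exponentially stable, and the MCPF has asymptotic variance $\mathcal{O}(\Delta_l)$ uniformly in
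time. For the MCRPF, with a non-constant Lipschitz test function, large $l$ and $N\geq\Delta_l^{-1}$, we prove
that $N$ times the variance at time $n\geq1$ lies between two constant multiples of
\begin{equation}\label{eq:psi}
\Psi_d(n,l):=
\begin{cases}
\dfrac{\min\{1,\,n^{3/2}\Delta_l^{1/2}\}}{\log(2+\min\{n,\Delta_l^{-1/3}\})}, & d=1,\\[12pt]
\min\{1,\,n^{3/2}\Delta_l^{1/2}\}, & d\geq2.
\end{cases}
\end{equation}
Thus the exponent $1/2$ of \cite{mlpf} is sharp at a fixed time, and no positive exponent holds uniformly in
time. For $d\geq2$ this confirms the expectation of \cite{jy,sen} within our class. For $d=1$ it does not: the
variance tends to zero with $\Delta_l$ uniformly in time, although the common noise alone lets the pairs drift
apart.

Here is an informal explanation. In the Brownian coordinates, the gap $z$ between the two particles of a pair
performs a random walk with steps of size $\Delta_l^{1/2}$. Resampling splits the pair with probability of order
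$|z|$. A fraction $n^{3/2}\Delta_l^{1/2}$ of the pairs has therefore been split by time $n$. Split particles are
given new partners at random. A new pair lasts for $k\leq\Delta_l^{-1/3}$ steps if its gap happens to be
$\mathcal{O}(1/k)$, which has probability of order $k^{-d}$. The mean lifetime of a new pair is bounded for
$d\geq2$ and logarithmically large for $d=1$. In dimension one, resampling thus accumulates pairs that are close
by accident.

Accumulation at a point where a restart rate vanishes is the principle of subrecoil laser cooling
\cite{bardou,barkai}. The logarithm is that of renewal theory with tail index one \cite{erickson}. Those results
do not apply directly here, as the restart law is random, depends on the whole particle system and changes with
the data. Our proof does not identify this law. It derives an approximate renewal equation in which the restart
law matters only through its density on the diagonal. The data are then absorbed by a change of clock. Our
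results are the following.
\begin{itemize}
\item Theorem \ref{thm:main} gives the two-sided bound \eqref{eq:psi}, at finite $N$ and for the asymptotic
variance.
\item Propositions \ref{prop:mcpf} and \ref{prop:const} give the comparisons with the MCPF and with constant
likelihoods.
\item Corollary \ref{cor:cost} gives the order of the cost of the multilevel particle filter for these models.
\end{itemize}

Section \ref{sec:models} introduces the models and Section \ref{sec:algo} the algorithms. The results are stated
in Section \ref{sec:results} and applied to multilevel Monte Carlo in Section \ref{sec:mlmc}. Section
\ref{sec:summary} concludes. All proofs are in the appendix.

\section{Notation and Models}\label{sec:models}

\subsection{Notations}

Let $\X=\R^d/\Z^d$, with Lebesgue measure $\mathrm{Leb}$. The Euclidean norm is $|\cdot|$, and $|w|_{\X}$ is the
distance from $w\in\R^d$ to $\Z^d$. A point $z\in\X$ is identified with its representative in $[-1/2,1/2)^d$, and
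$\dd(x,y)=|y-x|_{\X}$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_q$ for the $L_q$-norm of a random
variable and $\|\cdot\|_{\tv}$ for the total variation norm. For a measure $\mu$ and a kernel $M$,
$\mu(\psi)=\int\psi\,d\mu$ and $M(\psi)(x)=\int\psi(x')M(x,dx')$. A measure or kernel and its density share a
symbol. For real $a$, $a^{\pm}=\max\{\pm a,0\}$.

Constants $c,C\in(0,\infty)$ may change at each occurrence. They may depend on $d$, on the test function, on $U$
and $\beta$ in (A1) and on the bounds in (A2). They never depend on times, on the level $l$ or on $N$. The same
applies to $\mathcal{O}(\cdot)$, and $a\asymp b$ means $cb\leq a\leq Cb$.

\subsection{Models}

The signal solves
\begin{equation}\label{eq:sde}
dZ_t=a(Z_t)dt+b(Z_t)dW_t,\qquad Z_0=x^*,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. It is observed at integer times, and $G_n:\X\to(0,\infty)$ is the
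likelihood of the observation of $Z_{n+1}$. The data are fixed throughout. We use two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] There are $\beta\in\R^d$ and a $\mathcal{C}^\infty$ diffeomorphism $U$ of $\R^d$, with
$U(x)-x$ non-constant and $\Z^d$-periodic, such that
\[
b=(DU)^{-1},\qquad DU\,a+\tfrac12\sum_{j=1}^dD^2U[b^{\cdot,j},b^{\cdot,j}]=\beta .
\]
Here $b^{\cdot,j}$ is the $j$th column of $b$. By It\^o's formula, $U(Z_t)=U(x^*)+\beta t+W_t$.
\item[\textbf{(A2)}] The functions $\ell_n=\log G_n$ satisfy $\sup_n\|\ell_n\|_{\mathcal{C}^2}<\infty$. There are
points $\hat x_n\in\X$ such that, for every $\alpha>0$,
\[
\inf_{n\geq0}\ \inf_{z\in\X:\,|z|\geq\alpha}\{\ell_n(\hat x_n)-\ell_n(\hat x_n+z)\}>0 .
\]
\end{itemize}
Under (A1) the coefficients are smooth, periodic and uniformly elliptic, so condition (D) of \cite{jy} holds. The
diffusion and its Euler schemes can be read modulo $\Z^d$, and we do so from now on.

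Let $M$ be the unit-time transition kernel of \eqref{eq:sde}, and $M^l$ that of its Euler scheme with step
$\Delta_l=2^{-l}$. For a given $l\geq1$ put $M^f=M^l$ and $M^c=M^{l-1}$. Let $\check M$ be their coupling by a
common Brownian path. For $s\in\{f,c\}$ the predictors are
\[
\eta_0^s=M^s(x^*,\cdot),\qquad \eta_n^s=\Phi_n^s(\eta^s_{n-1}),\qquad
\Phi_n^s(\mu)(\psi)=\frac{\mu(G_{n-1}M^s(\psi))}{\mu(G_{n-1})}.
\]
Set $Q^s_n(\psi)=G_{n-1}M^s(\psi)$ and $Q^s_{p,n}=Q^s_{p+1}\cdots Q^s_n$, with $Q^s_{n,n}$ the identity, and
\[
D^s_{p,n}(\psi)=\frac{Q^s_{p,n}(\psi-\eta_n^s(\psi))}{\eta_p^s(Q^s_{p,n}(1))}.
\]
The same symbols without a superscript refer to the exact kernel $M$, and $\eta_n^l$ is the predictor for $M^l$.

\subsection{Example}

Apply $x\mapsto x+\sin(2\pi x)/(4\pi)$ to each coordinate, and take $\beta=0$. The coordinates of $Z$ are then
independent, with $b(x)=(1+\frac12\cos2\pi x)^{-1}$ and $a=\frac12bb'$. For noisy observations of angles, take the
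von Mises likelihood
\[
G_n(x)=\exp\Big\{\vartheta\sum_{j=1}^d\cos2\pi(x^j-y^j_{n+1})\Big\},\qquad\vartheta>0 .
\]
Then (A2) holds for every data sequence, with bounds that do not depend on the data. The same is true for binary
observations whose success probability is a $\mathcal{C}^2$ function $\X\to(0,1)$ with a unique maximizer and a
unique minimizer.

\section{Algorithms}\label{sec:algo}

\subsection{Maximally Coupled Resampling}

Start from $\bar\mu_{-1}=\delta_{(x^*,x^*)}$. At time $n\geq0$, draw $N$ pairs independently from
$\bar\mu_{n-1}$; we call them the parents. Move them independently with $\check M$ to obtain
$(X_n^i,Y_n^i)_{1\leq i\leq N}$. Let $\mu_n$ be the empirical measure of these pairs, with marginals $\eta_n^{N,f}$
and $\eta_n^{N,c}$. Put
\[
g_n^{N,s}=\frac{G_n}{\eta_n^{N,s}(G_n)},\qquad A_n^i=g_n^{N,f}(X_n^i)-g_n^{N,c}(Y_n^i),
\]
\[
\chi_n^f=\frac1N\sum_{i=1}^N(A_n^i)^+\delta_{X_n^i},\qquad
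\chi_n^c=\frac1N\sum_{i=1}^N(A_n^i)^-\delta_{Y_n^i}.
\]
Since $\sum_iA_n^i=0$, both measures have mass $r_n=\frac1{2N}\sum_i|A_n^i|$. The next parents are drawn from
\begin{equation}\label{eq:resample}
\bar\mu_n(d(x,y))=\{g_n^{N,f}(x)\wedge g_n^{N,c}(y)\}\,\mu_n(d(x,y))+\nu_n(d(x,y)),\qquad
\nu_n=\frac{\chi_n^f\otimes\chi_n^c}{r_n},
\end{equation}
with $\nu_n=0$ if $r_n=0$. The first term keeps a pair together and the second forms a new pair. Each marginal
system is a bootstrap particle filter with multinomial resampling. The estimate of
$[\eta_n^f-\eta_n^c](\varphi)$ is
\[
\Est_n^{N,l}(\varphi)=[\eta_n^{N,f}-\eta_n^{N,c}](\varphi).
\]

Suppose that the state space is a locally compact separable metric space, that $\check M$ is Feller, and that
$\varphi$ and the $G_n$ are bounded and continuous. All of this holds below. Then \cite[Theorem 4.1]{jy} states
that $\sqrt N\{\Est_n^{N,l}(\varphi)-[\eta_n^f-\eta_n^c](\varphi)\}$ converges in law, as $N\to\infty$, to a
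centred Gaussian variable with variance
\begin{equation}\label{eq:av}
\sigma_n^{2,M}(\varphi)=\sum_{p=0}^n\check\eta_p^M\big(\{D^f_{p,n}(\varphi)\otimes1-1\otimes
D^c_{p,n}(\varphi)\}^2\big).
\end{equation}
Here $\check\eta_p^M$ is the limit of $\mu_p$.

\subsection{Maximal Coupling}

The MCPF of \cite{jy} draws the pairs at time $n$ from the maximal coupling of $\Phi_n^f(\eta_{n-1}^{N,f})$ and
$\Phi_n^c(\eta_{n-1}^{N,c})$, which requires the transition densities. We use it only for comparison. Its
asymptotic variance $\sigma_n^{2,C}(\varphi)$ is \eqref{eq:av} with $\check\eta_p^M$ replaced by the maximal
coupling $\check\eta_p^C$ of $\eta_p^f$ and $\eta_p^c$.

\section{Theoretical Results}\label{sec:results}

\subsection{Variance of the MCRPF}

Recall $\Psi_d$ from \eqref{eq:psi}.

\begin{theorem}\label{thm:main}
Assume (A1-2) and let $\varphi:\X\to\R$ be Lipschitz and non-constant. There exist $l_0$ and $0<c<C<\infty$ such
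that the following hold for all $l\geq l_0$ and $n\geq1$.
\begin{enumerate}
\item For every $N\geq\Delta_l^{-1}$,
\[
\frac{c\,\Psi_d(n,l)}{N}\leq\Var[\Est_n^{N,l}(\varphi)]
\leq\E\big[\{\Est_n^{N,l}(\varphi)-[\eta_n^f-\eta_n^c](\varphi)\}^2\big]\leq\frac{C\,\Psi_d(n,l)}{N}.
\]
\item For every $N\geq2$, $\Var[\Est_n^{N,l}(\varphi)]\geq c\Delta_l^{1/2}/N$.
\item $c\,\Psi_d(n,l)\leq\sigma_n^{2,M}(\varphi)\leq C\,\Psi_d(n,l)$.
\end{enumerate}
\end{theorem}

In particular, under these assumptions,
\[
\sup_{n\geq1}\sigma_n^{2,M}(\varphi)\ \asymp\ \inf_{n\geq\Delta_l^{-1/3}}\sigma_n^{2,M}(\varphi)\ \asymp\
\begin{cases}1/\log(1/\Delta_l),&d=1,\\ 1,&d\geq2.\end{cases}
\]
The threshold on $N$ in part 1 does not depend on $n$. The same long-time behaviour therefore holds with a fixed
number $N\geq\Delta_l^{-1}$ of particles.

\subsection{Two Comparisons}

The hypotheses of \cite[Proposition 5.2]{jy} involve an unbounded Lyapunov function. We record the simpler
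counterpart of that result for our compact models. It shows that the loss in Theorem \ref{thm:main} is caused by
the algorithm.

\begin{prop}\label{prop:mcpf}
Assume (A1-2) and let $\varphi$ be Lipschitz. Then $\sup_{n\geq0}\sigma_n^{2,C}(\varphi)\leq C\Delta_l$ for all
large $l$.
\end{prop}

With constant likelihoods no pair is ever split. This is regarded in \cite[Section 5.3]{jy} as the best case for
the MCRPF. Over long times in dimension one, it is worse than the case (A2).

\begin{prop}\label{prop:const}
Let $d=1$, assume (A1), let every $G_n$ be constant, and let $\varphi$ be Lipschitz and non-constant. Then
$\sup_{n\geq1}N\Var[\Est_n^{N,l}(\varphi)]\geq c$ for all large $l$ and all $N\geq1$.
\end{prop}

\section{Application to Multilevel Monte Carlo}\label{sec:mlmc}

Given an accuracy $\varepsilon$, choose the finest level $L$ by the usual rule
$\varepsilon/2<\Delta_L\leq\varepsilon$. The bias $[\eta_n^L-\eta_n](\varphi)$ is then
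$\mathcal{O}(\varepsilon)$ uniformly in $n$; see \eqref{eq:bias}. The multilevel particle filter of \cite{mlpf},
started at level $l_0$, is
\[
\hat\eta_n(\varphi)=\eta_n^{N_{l_0},l_0}(\varphi)+\sum_{l=l_0+1}^L\Est_n^{N_l,l}(\varphi).
\]
The terms are independent, and the first is a bootstrap particle filter at level $l_0$. The cost per observation
is $\sum_{l=l_0}^LN_l\Delta_l^{-1}$. Let $\mathrm{Cost}(n,\varepsilon)$ be its minimum over all $N_l\geq2$ for which
$\E[\{\hat\eta_n(\varphi)-\eta_n^L(\varphi)\}^2]\leq\varepsilon^2$.

\begin{cor}\label{cor:cost}
Under the assumptions of Theorem \ref{thm:main}, there is $\varepsilon_0>0$ such that
$\mathrm{Cost}(n,\varepsilon)\asymp\varepsilon^{-3}\Psi_d(n,L)$ for all $\varepsilon\leq\varepsilon_0$ and $n\geq1$.
That is, the cost has the following orders.
\[
\begin{array}{c|cc}
 & n\leq\varepsilon^{-1/3} & n\geq\varepsilon^{-1/3}\\ \hline
d=1 & \varepsilon^{-5/2}n^{3/2}/\log(2+n) & \varepsilon^{-3}/\log(1/\varepsilon)\\
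d\geq2 & \varepsilon^{-5/2}n^{3/2} & \varepsilon^{-3}
\end{array}
\]
\end{cor}

A single particle filter at level $L$ costs $\mathcal{O}(\varepsilon^{-3})$ per observation, uniformly in time.
For these models, after $\varepsilon^{-1/3}$ observations, the multilevel method improves on this order by one
logarithm if $d=1$, and not at all if $d\geq2$.

\section{Summary}\label{sec:summary}

For transformed Brownian signals on the torus, with likelihoods satisfying (A2), we have found the order of the
variance of the MCRPF jointly in the time and the step size. Stability of the filter does not give this algorithm
any time-uniform power of $\Delta_l$, even though the exact flow does not separate trajectories. In dimension
one, splitting and re-pairing give a logarithmic time-uniform rate that the common noise does not provide.

The proofs use (A1) in an essential way and say nothing about contracting signals. We have not treated adaptive
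resampling. For $N<\Delta_l^{-1}$ we have only the bound in part 2 of Theorem \ref{thm:main}.

\appendix

\section{Proofs of the Main Results}\label{app:main}

We first fix conventions and deduce the main results from Proposition \ref{prop:gap} and Lemma \ref{lem:var}.
Appendices \ref{app:euler}--\ref{app:renewal} use only the conventions of this appendix, and can be read in order.

\subsection{Conventions and Quoted Results}

Throughout, $l\geq l_0$, where $l_0$ is increased finitely many times. Put
\[
\kappa=\Delta_l^{1/2},\qquad T=\lceil\kappa^{-2/3}\rceil,\qquad
m_n=\min\{1,\kappa(n+1)^{3/2}\}\asymp\kappa\,((n+1)\wedge T)^{3/2}.
\]
The map $U$ induces a diffeomorphism of $\X$, and we relabel every state $x$ as $U(x)$. This preserves (A2), the
hypotheses on $\varphi$ and the law of $\Est_n^{N,l}(\varphi)$. From now on $M(x,\cdot)$ is the law of
$x+\beta+W_1$ modulo $\Z^d$. Its density is a smooth positive function of $x'-x$. The Euler schemes remain those
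of \eqref{eq:sde}, read in the new coordinates.

Consider a uniformly elliptic equation on $\R^d$ whose coefficients are bounded, with bounded derivatives of all
orders. The unit-time densities of the diffusion and of its Euler scheme with step $\Delta$ differ by at most
$C\Delta\exp(-c|x-x'|^2)$ \cite[Theorem 2.3]{gobet}. Summing over $\Z^d$ gives, for large $l$ and $s\in\{f,c\}$,
\begin{equation}\label{eq:dens}
|M^s(x,x')-M(x,x')|\leq C\kappa^2,\qquad c\leq M^s(x,x')\leq C .
\end{equation}

When transition densities and potentials lie in $[c,C]$, the following bounds hold for some $\rho<1$
\cite[Section 4.3 and Theorem 7.4.4]{delmoral}. They apply to the exact, fine and coarse models, so we omit $s$.
For bounded $\psi$, probabilities $\mu,\mu'$ and $q\geq1$,
\begin{gather}
Q_{p,n}(1)(x)\leq CQ_{p,n}(1)(y),\qquad\|D_{p,n}(\psi)\|\leq C\rho^{n-p}\|\psi\|,\label{eq:stab}\\
\|\Phi_n\circ\cdots\circ\Phi_{p+1}(\mu)-\Phi_n\circ\cdots\circ\Phi_{p+1}(\mu')\|_{\tv}
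\leq C\rho^{n-p}\|\mu-\mu'\|_{\tv},\label{eq:forget}\\
\|[\eta_n^N-\eta_n](\psi)\|_q\leq C_q\|\psi\|N^{-1/2}.\label{eq:lq}
\end{gather}
Changing one kernel at a time, \eqref{eq:dens} and \eqref{eq:forget} give
\begin{equation}\label{eq:bias}
\sup_n\|\eta_n^s-\eta_n\|_{\tv}\leq C\kappa^2 .
\end{equation}
Let $g_n=G_n/\eta_n(G_n)$. By \eqref{eq:lq} and \eqref{eq:bias},
\begin{equation}\label{eq:gerr}
\E[\|g_n^{N,s}-g_n\|^2]^{1/2}\leq C\kappa\qquad\text{if }N\geq\kappa^{-2}.
\end{equation}
The central quantities are the mean gap of the parents, increased by $\kappa$, and the mean measure of the new
pairs:
\[
\zz_n=\kappa+\E[\bar\mu_{n-1}(\dd)],\qquad\bar\nu_n=\E[\nu_n].
\]
Note that $\zz_0=\kappa$.

\subsection{Proofs}

The next result is proved in Appendix \ref{app:renewal}.

\begin{prop}\label{prop:gap}
Assume (A1-2) and $N\geq\kappa^{-2}$. For all $n\geq0$, $\zz_n\asymp m_n$ if $d\geq2$, and
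$\zz_n\asymp m_n/\log(2+n\wedge T)$ if $d=1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N\geq\kappa^{-2}$. Proposition \ref{prop:gap} gives $\zz_n\asymp\Psi_d(n,l)$ and $\zz_p\leq C\zz_n$ for
$p\leq n$. Also $1/N\leq\kappa^2\leq\zz_n$. Part 1 now follows from Lemma \ref{lem:var}. Part 2 follows from the
same lemma and $\zz_n\geq\kappa$. By \eqref{eq:lq} with $q=4$, the squares of the variables in the CLT are
uniformly integrable. So $N$ times the mean square error converges to $\sigma_n^{2,M}(\varphi)$, and part 3 follows
from part 1.
\end{proof}

\begin{lem}\label{lem:var}
Assume (A1-2) and let $\varphi$ be Lipschitz and non-constant. For $N\geq2$ and $n\geq1$,
\begin{gather*}
N\Var[\Est_n^{N,l}(\varphi)]\geq c\,\zz_n,\\
N\E\big[\{\Est_n^{N,l}(\varphi)-[\eta_n^f-\eta_n^c](\varphi)\}^2\big]
\leq C\sum_{p=0}^n(n-p+1)\rho^{n-p}\zz_p+\frac CN .
\end{gather*}
\end{lem}

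\begin{proof}
\textbf{Lower bound.} As in \cite{beh}, this step uses only the last resampling. Let $\mathsf{v}(x,y)$ be the
variance of $\varphi(X')-\varphi(Y')$ when $(X',Y')\sim\check M((x,y),\cdot)$. Conditioning on the parents gives
\begin{equation}\label{eq:condvar}
N\Var[\Est_n^{N,l}(\varphi)]\geq\E[\bar\mu_{n-1}(\mathsf{v})].
\end{equation}
Choose $\omega\in\Z^d\setminus\{0\}$ at which $\varphi$ has a non-zero Fourier coefficient. The function
$\varphi-\varphi(\cdot+z)$ has integral zero, and $M\geq c$. Lemma \ref{lem:step}(1) and Bessel's inequality give
\begin{equation}\label{eq:v}
\mathsf{v}(x,x+z)\geq c\int\{\varphi(u)-\varphi(u+z)\}^2du-C\kappa^2\geq c\sin^2(\pi\omega\cdot z)-C\kappa^2 .
\end{equation}
The set $\{z:|\sin(\pi\omega\cdot z)|<\alpha\}$ has measure $\mathcal{O}(\alpha)$. Fix $\alpha$ small. By Lemma
\ref{lem:split}, the pairs whose gap lies outside this set have $\bar\nu_{n-1}$-mass at least
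$c\zz_{n-1}\geq c\zz_n$. On these pairs $\mathsf{v}\geq c$ for large $l$. As $\mathsf{v}\geq0$ and
$\E[\bar\mu_{n-1}]\geq\bar\nu_{n-1}$, the bound follows.

\textbf{Upper bound.} We use the decomposition of \cite{ddj} and \cite[Appendix A]{jy}:
\begin{align*}
[\eta_n^{N,s}-\eta_n^s](\varphi)={}&\sum_{p=0}^n[\eta_p^{N,s}-\Phi_p^s(\eta_{p-1}^{N,s})](D^s_{p,n}(\varphi))\\
&+\sum_{p=0}^{n-1}\eta_p^{N,s}(D^s_{p,n}(\varphi))\Big(\frac{\eta_p^s(G_p)}{\eta_p^{N,s}(G_p)}-1\Big),
\end{align*}
where $\Phi_0^s(\cdot)=\eta_0^s$. Since $\eta_p^s(D^s_{p,n}(\varphi))=0$, \eqref{eq:stab} and \eqref{eq:lq} with
$q=4$ bound the $L_2$-norm of the second sum by $C/N$. The difference of the first sums for $s=f$ and $s=c$ is a
sum of martingale differences. Its second moment is at most $N^{-1}\sum_p\E[\mu_p(\Upsilon_p^2)]$, where
$\Upsilon_p=D^f_{p,n}(\varphi)\otimes1-1\otimes D^c_{p,n}(\varphi)$.

The function $D^s_{p,n}(\varphi)$ is obtained from $\varphi-\eta_n^s(\varphi)$ by applying the $n-p$ operators
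$Q^s_{j+1}/\eta_j^s(G_j)$. Each differs from its exact counterpart by $\mathcal{O}(\kappa^2)$ in operator norm, by
\eqref{eq:dens} and \eqref{eq:bias}. Products of consecutive operators of one model have norm at most $C$, by
\eqref{eq:stab}. Hence
\[
\|D^s_{p,n}(\varphi)-D_{p,n}(\varphi)\|\leq C\min\{(n-p+1)\kappa^2,\rho^{n-p}\}.
\]
For $p<n$, $D_{p,n}(\varphi)=g_pM(D_{p+1,n}(\varphi))$. So $D_{p,n}(\varphi)$ has Lipschitz constant at most
$C\rho^{n-p}$ for all $p\leq n$. For any probability $\mu$ on $\X^2$ we conclude that
\begin{equation}\label{eq:ups}
\mu(\Upsilon_p^2)\leq C(n-p+1)\rho^{n-p}\{\kappa^2+\mu(\dd^2)\}.
\end{equation}
Finally, $\E[\mu_p(\dd^2)]\leq C\E[\mu_p(\dd)]\leq C\zz_p$ by Lemma \ref{lem:step}(1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mcpf}]
Apply \eqref{eq:ups} to $\check\eta_p^C$. By \eqref{eq:bias}, $\check\eta_p^C(\dd^2)\leq C\kappa^2$.
\end{proof}

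\begin{proof}[Proof of Proposition \ref{prop:const}]
Here $\bar\mu_p=\mu_p$, so $\E[\bar\mu_{n-1}]$ is the law of a pair after $n$ steps of $\check M$ from
$(x^*,x^*)$. Take $n=\lceil\alpha\kappa^{-2}\rceil$, with $\kappa^2\leq\alpha\leq1$. By Lemma \ref{lem:step}(1--3),
the gap of this pair is $V$ modulo $1$, where $V$ is a martingale plus a term $\mathcal{O}(\alpha)$. The
martingale has $L_2$- and $L_4$-norms of order $\sqrt\alpha$, by Burkholder's inequality. Since
$\sin^2t\geq t^2-t^4/3$, we obtain $\E[\sin^2(\pi\omega V)]\geq c\alpha-C\alpha^2$. Fix $\alpha$ small and apply
\eqref{eq:condvar} and \eqref{eq:v}, neither of which uses (A2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
By independence, the accuracy constraint forces $\Var[\Est_n^{N_L,L}(\varphi)]\leq\varepsilon^2$. Theorem
\ref{thm:main}(2) gives $N_L\geq c\varepsilon^{-3/2}$, which exceeds $\Delta_L^{-1}$ for small $\varepsilon$.
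Theorem \ref{thm:main}(1) then gives $N_L\geq c\varepsilon^{-2}\Psi_d(n,L)$. This proves the lower bound.

Conversely, take $N_l=\lceil C'\varepsilon^{-2}\Psi_d(n,L)2^{3(L-l)/4}\rceil$ with $C'\geq1$. The cost is
$\mathcal{O}(C'\varepsilon^{-3}\Psi_d(n,L))$, and $N_l\geq c\varepsilon^{-3/2}\geq\Delta_l^{-1}$. Moreover
\[
\Psi_d(n,l)\leq C(1+L-l)2^{(L-l)/2}\Psi_d(n,L),\qquad\Psi_d(n,l_0)\geq c .
\]
By Theorem \ref{thm:main}(1), \eqref{eq:lq} and Minkowski's inequality, the $L_2$-error is at most
\[
C\sum_{l=l_0}^L\Big(\frac{\Psi_d(n,l)}{N_l}\Big)^{1/2}
\leq\frac{C\varepsilon}{\sqrt{C'}}\sum_{j\geq0}(1+j)^{1/2}2^{-j/8}.
\]
This is at most $\varepsilon$ if $C'$ is a large constant.
\end{proof}

\section{Technical Results for the Euler Scheme}\label{app:euler}

\begin{lem}\label{lem:sep}
Assume (A2). For $n\geq0$, $z\in\X$ and $w\in\R^d$,
\[
\int\{\ell_n(u)-\ell_n(u+z)\}^{\pm}du\geq c|z|,\qquad\int|\nabla\ell_n(u)\cdot w|\,du\geq c|w| .
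\]
\end{lem}

\begin{proof}
Let $z\neq0$ and $\psi=\ell_n-\ell_n(\cdot+z)$. With $j=\lceil1/(4\max_i|z^i|)\rceil$ we have $j\leq C/|z|$ and
$|jz|_{\X}\geq1/4$. Thus
\[
\sum_{i=0}^{j-1}\psi(\hat x_n+iz)=\ell_n(\hat x_n)-\ell_n(\hat x_n+jz)\geq c,
\]
so $\max\psi\geq c|z|$. The Lipschitz constant of $\psi$ is at most $C|z|$. Hence $\psi\geq c|z|$ on a ball of
fixed radius. This bounds $\int\psi^+$, which equals $\int\psi^-$. For the last inequality, take $z=tw$ and let
$t\downarrow0$.
\end{proof}

\begin{lem}\label{lem:step}
Assume (A1). Let $(X',Y')\sim\check M((x,y),\cdot)$ be driven by $W$. Put $z=y-x$ and $B_t^x=x+\beta t+W_t$. Then
$X'=B_1^x+\zeta^f$ and $Y'=B_1^y+\zeta^c$ modulo $\Z^d$, where $\zeta^f$, $\zeta^c$ and $\zeta=\zeta^c-\zeta^f$ are
$\R^d$-valued and satisfy the following.
\begin{enumerate}
\item $\|\zeta^s\|_q\leq C_q\kappa$ for $s\in\{f,c\}$ and $q\geq1$.
\item $|\E[\zeta\,\psi(X')]|\leq C\kappa^2\|\psi\|_{\mathcal{C}^2}$ for $\psi\in\mathcal{C}^2(\X)$.
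\item $\E[|\zeta|^2]\geq c\kappa^2$.
\item If (A2) also holds, then for all $n$,
\[
\E[\{\ell_n(X')-\ell_n(Y')\}^+]\geq c|z|-C\kappa,\qquad
\inf_{\lambda\in\R}\E|\ell_n(X')-\ell_n(Y')-\lambda|\geq c(|z|+\kappa).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $u=U(x_0)$ define the symmetric $\R^d$-valued bilinear form
\[
\Gamma(u)[\xi,\xi']=\tfrac12D^2U(x_0)[b(x_0)\xi,b(x_0)\xi'] .
\]
It is smooth and periodic in $u$, and it is not identically zero because $U$ is not affine. By Taylor's formula
and (A1), an Euler step of length $\Delta$ with Brownian increment $\xi$ takes $u$ to
\[
u+\beta\Delta+\xi+\{\Gamma(u)[\xi,\xi]-\Delta\tr\Gamma(u)\}+R_1+R_2 .
\]
Here $R_1$ is odd in $\xi$, $|R_1|\leq C(\Delta|\xi|+|\xi|^3)$ and $|R_2|\leq C(\Delta^2+|\xi|^4)$. Sum over at
most $1/\Delta$ steps. By Burkholder's inequality, the terms in braces contribute $\mathcal{O}(\Delta^{1/2})$ in
every $L_q$, and the terms $R_1$ contribute $\mathcal{O}(\Delta)$. The terms $R_2$ contribute $\mathcal{O}(\Delta)$
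by the triangle inequality. So at each grid time, each scheme is within $\mathcal{O}(\kappa)$ in $L_q$ of the
corresponding Brownian path. This proves part 1.

Let $\tau_j=2j\Delta_l$ be the coarse grid. Let $\xi_j^+$ and $\xi_j^-$ be the sum and the difference of the two
fine increments on $[\tau_j,\tau_{j+1}]$. All these variables are independent and $\mathcal{N}(0,2\Delta_lI)$.
Write $\Gamma^\circ(u)[\xi]=\Gamma(u)[\xi,\xi]-2\Delta_l\tr\Gamma(u)$. In the braces above, replace $u$ by the value
of the Brownian path at the last coarse grid time. The error is a martingale of $L_2$-norm
$\mathcal{O}(\kappa^2)$. Hence, up to $\mathcal{O}(\kappa^2)$ in $L_2$,
\begin{equation}\label{eq:expand}
\zeta^c=\sum_j\Gamma^\circ(B^y_{\tau_j})[\xi_j^+],\qquad
\zeta^f=\frac12\sum_j\Gamma^\circ(B^x_{\tau_j})[\xi_j^+]+\Theta,\qquad
\Theta:=\frac12\sum_j\Gamma^\circ(B^x_{\tau_j})[\xi_j^-].
\end{equation}
In the spirit of \cite{clark}, we condition on $\mathcal{S}=\sigma(\xi_j^+:j\geq0)$. The variables $Y'$, $B_1^x$ and
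$B^x_{\tau_j}$ are $\mathcal{S}$-measurable. Also $\E[\Theta|\mathcal{S}]=0$ and $\|\Theta\|_4\leq C\kappa$.

\textbf{Part 2.} Replacing $\psi(X')$ by $\psi(B_1^x)$ costs $C\kappa^2\|\psi\|_{\mathcal{C}^1}$. After this,
$\Theta$ contributes nothing. Two Gaussian integrations by parts in $\xi_j^+$ bound the contribution of each other
summand in \eqref{eq:expand} by $C\Delta_l^2\|\psi\|_{\mathcal{C}^2}$. There are $\mathcal{O}(1/\Delta_l)$ summands.

\textbf{Part 3.} With $\|\cdot\|_F$ the Frobenius norm,
$\E|\Theta|^2=2\Delta_l^2\sum_j\E\|\Gamma(B^x_{\tau_j})\|_F^2\geq c\kappa^2$. Since $\Theta$ is orthogonal to
$\mathcal{S}$-measurable variables, $\|\zeta\|_2\geq\|\Theta\|_2-C\kappa^2$.

\textbf{Part 4.} In $L_1$, $\ell_n(X')-\ell_n(Y')=\ell_n(B_1^x)-\ell_n(B_1^x+z)+\mathcal{O}(\kappa)$. Lemma
\ref{lem:sep} gives the first inequality. It also bounds the infimum below by $c|z|-C\kappa$: use the positive
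part if $\lambda\leq0$ and the negative part if $\lambda\geq0$. It remains to bound the infimum below by
$c\kappa$.

Let $\Theta'=\nabla\ell_n(B_1^x)\cdot\Theta$. By \eqref{eq:expand},
$\ell_n(X')-\ell_n(Y')-\lambda=A+\Theta'+\mathcal{O}(\kappa^2)$ in $L_1$, with $A$ $\mathcal{S}$-measurable. We have
$\E|A+\Theta'|\geq\E|A|$ by Jensen's inequality, so $\E|A+\Theta'|\geq\frac12\E|\Theta'|$. For
$\tau_j\in[1/4,3/4]$, the pair $(B^x_{\tau_j},B_1^x)$ has density at least $c$ on $\X^2$. By Lemma \ref{lem:sep},
\[
\E[\Theta'^2]=2\Delta_l^2\sum_j\E\|\nabla\ell_n(B_1^x)\cdot\Gamma(B^x_{\tau_j})\|_F^2
\geq c\Delta_l\iint\|\nabla\ell_n(u)\cdot\Gamma(u')\|_F^2\,du\,du'\geq c\kappa^2 .
\]
H\"older's inequality gives $\E|\Theta'|\geq\|\Theta'\|_2^3/\|\Theta'\|_4^2\geq c\kappa$.
\end{proof}

\section{Technical Results for the Resampling Step}\label{app:resample}

In the proofs of this appendix, $z^i$ is the gap of the parent of $(X_n^i,Y_n^i)$, so that
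$\E|z^i|+\kappa=\zz_n$. We drop the time index from the particles and from $A_n^i$.

\begin{lem}\label{lem:split}
Assume (A1-2) and $N\geq2$. For $n\geq0$ and Borel $\mathsf{A}\subseteq\X$,
\[
\bar\nu_n(\X^2)\asymp\zz_n,\qquad
\bar\nu_n(\{(x,y):y-x\in\mathsf{A}\})\leq C\,\mathrm{Leb}(\mathsf{A})^{1/4}\zz_n,\qquad
\zz_{n+1}\asymp\zz_n .
\]
\end{lem}

\begin{proof}
Put $\psi^i=\ell_n(X^i)-\ell_n(Y^i)$ and $\lambda=\log\eta_n^{N,f}(G_n)-\log\eta_n^{N,c}(G_n)$. Then
$|A^i|\asymp|\psi^i-\lambda|$ and $|\lambda|\leq C\mu_n(\dd)$. Hence
\begin{equation}\label{eq:Ai}
|A^i|\leq C\{\dd(X^i,Y^i)+\mu_n(\dd)\},
\end{equation}
and $\bar\nu_n(\X^2)=\E[r_n]\leq C\zz_n$. By exchangeability,
\[
\E[r_n]=\tfrac14\E[|A^1|+|A^2|]\geq c\,\E|\psi^1-\psi^2|\geq c\,\zz_n .
\]
The last step is Lemma \ref{lem:step}(4), applied conditionally on the parents and on the second pair.

For the second claim, let
\[
\Pi=\frac1{N^2}\sum_{i\neq j}(A^i)^+(A^j)^-\,\mathbb{I}_{\mathsf{A}}(Y^j-X^i).
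\]
The terms $i=j$ would vanish, and $\Pi\leq r_n^2$. So the $\nu_n$-mass in question is
$\Pi/r_n\leq\Pi^{1/2}$. Condition on the parents and put $\bar z=N^{-1}\sum_i|z^i|$. By \eqref{eq:Ai}, $A^i$ has
conditional $L_4$-norm at most $C(|z^i|+\bar z+\kappa)$. For $i\neq j$, $X^i$ and $Y^j$ are conditionally
independent with bounded densities. By H\"older's inequality, the conditional mean of $\Pi$ is at most
$C(\bar z+\kappa)^2\,\mathrm{Leb}(\mathsf{A})^{1/2}$. Conditional Jensen's inequality gives the claim.

The first two claims provide a fixed $\alpha>0$ with
\begin{equation}\label{eq:far}
\bar\nu_n(\dd\geq\alpha)\geq c\,\zz_n .
\end{equation}
So $\zz_{n+1}\geq c\zz_n$. By \eqref{eq:resample}, $\zz_{n+1}\leq\kappa+C\E[\mu_n(\dd)+r_n]\leq C\zz_n$.
\end{proof}

The next lemma says that, up to a small error, new pairs have a Lipschitz density which is not small on the
diagonal.

\begin{lem}\label{lem:smooth}
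Assume (A1-2) and $N\geq\kappa^{-2}$. For each $n\geq0$ there is a function $\pi_n:\X^2\to[0,C\zz_n]$, with
Lipschitz constant at most $C\zz_n$, such that
\[
\|\bar\nu_n-\pi_n(x,y)\,dx\,dy\|_{\tv}\leq C\kappa,\qquad\kappa+\int\pi_n(x,x)\,dx\geq c\,\zz_n .
\]
\end{lem}

\begin{proof}
With $z_0=y_0-x_0$, define the random functions
\begin{align*}
P^f(x)&=\int M(x_0,x)\{g_n(x)-g_n(x+z_0)\}^+\,\bar\mu_{n-1}(d(x_0,y_0)),\\
P^c(y)&=\int M(y_0,y)\{g_n(y)-g_n(y-z_0)\}^+\,\bar\mu_{n-1}(d(x_0,y_0)),
\end{align*}
and let $R=\kappa+\int P^f$. By Lemma \ref{lem:sep}, $R\asymp\kappa+\bar\mu_{n-1}(\dd)$, so $\E[R]\asymp\zz_n$. Since
$g_n$ is bounded in $\mathcal{C}^2$, the suprema and the Lipschitz constants of $P^f$ and $P^c$ are at most $CR$.
Therefore $\pi_n(x,y)=\E[P^f(x)P^c(y)/R]$ has the stated bound and Lipschitz constant.

\textbf{Approximation.} Let
\[
\tilde\chi^f=\frac1N\sum_i\{g_n(X^i)-g_n(X^i+z^i)\}^+\delta_{X^i},\qquad
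\tilde\chi^c=\frac1N\sum_i\{g_n(Y^i)-g_n(Y^i-z^i)\}^+\delta_{Y^i}.
\]
Given the particles up to time $n-1$, the summands are i.i.d. By \eqref{eq:dens}, the conditional mean of
$\tilde\chi^s$ has density $(1+\mathcal{O}(\kappa^2))P^s$. Put
\[
\Xi=\|\chi_n^f-\tilde\chi^f\|_{\tv}+\|\chi_n^c-\tilde\chi^c\|_{\tv}+|r_n-R| .
\]
The first two terms are $\mathcal{O}(\kappa)$ in $L_2$, by \eqref{eq:gerr} and Lemma \ref{lem:step}(1). The mass
of $\tilde\chi^f$ is within $\mathcal{O}(\kappa+N^{-1/2})$ of $R$ in $L_2$. Hence $\|\Xi\|_2\leq C\kappa$. The four
measures $\chi_n^s,\tilde\chi^s$ have mass at most $R+\Xi$, and $R\geq\kappa$. So
\[
\Big\|\nu_n-\frac{\tilde\chi^f\otimes\tilde\chi^c}{R}\Big\|_{\tv}
\leq\frac{2\Xi(R+\Xi)}{R}\leq2\Xi+\frac{2\Xi^2}{\kappa},
\]
which has mean $\mathcal{O}(\kappa)$. In $\tilde\chi^f\otimes\tilde\chi^c$, the terms $i=j$ have conditional mean
mass at most $CR/N$. The other terms have conditional mean density
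$(1-1/N)(1+\mathcal{O}(\kappa^2))P^f\otimes P^c$. Dividing by $R$ and taking expectations proves the first
inequality.

\textbf{Diagonal.} The case $n=0$ is trivial. Let $n\geq1$ and take $\alpha$ from \eqref{eq:far}. By (A2) there is
a ball of fixed radius around $\hat x_n$ on which $g_n(x)-g_n(x\pm z_0)\geq c$ whenever $|z_0|\geq\alpha$. On this
ball both $P^f$ and $P^c$ are at least $c\,\bar\mu_{n-1}(\dd\geq\alpha)$. By the Cauchy--Schwarz inequality,
\eqref{eq:far} and $\zz_{n-1}\asymp\zz_n$,
\[
\int\pi_n(x,x)\,dx\geq c\,\E\Big[\frac{\bar\mu_{n-1}(\dd\geq\alpha)^2}{R}\Big]
\geq c\,\frac{\bar\nu_{n-1}(\dd\geq\alpha)^2}{\E[R]}\geq c\,\zz_n .\qedhere
\]
\end{proof}

\section{Survival of a Pair}\label{app:survival}

We weight a pair by its long-run reproductive value, using eigenfunctions of the kind that appear in
\cite{whiteley}. The functions $h_{p,n}=Q_{p,n}(1)/\eta_p(Q_{p,n}(1))$ take values in $[c,C]$ by \eqref{eq:stab}.
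For $p<n$ they satisfy $h_{p,n}=g_pM(h_{p+1,n})$, so they are bounded in $\mathcal{C}^2$. Along a subsequence of
$n$ they converge uniformly for every $p$. The limits satisfy
\[
h_p=g_pM(h_{p+1}),\qquad\eta_p(h_p)=1,\qquad c\leq h_p\leq C,\qquad\|h_p\|_{\mathcal{C}^2}\leq C .
\]
Put $\bar h_p=M(h_{p+1})$ for $p\geq-1$. Then $\bar h_{-1}(x^*)=\eta_0(h_0)=1$.

Define an auxiliary Markov chain $(X_j,Y_j)_{j\geq p}$, started at $(x,y)$ at time $p\geq-1$. Its step from $j-1$
to $j$ is that of Lemma \ref{lem:step}, with the law of $W$ reweighted by $h_j(X_j)/M^f(h_j)(X_{j-1})$. This weight
lies in $[c,C]$. In this appendix, probabilities and expectations refer to this chain. For $n\geq p$ put
\[
H=\sum_{j=p+1}^n\{\ell_j(X_j)-\ell_j(Y_j)\}^+,\qquad S_{p,n}(x,y)=\E[\exp(-H)],\qquad
F_n=1-S_{-1,n}(x^*,x^*).
\]
If $d=1$ we also define a clock by $t_0=0$ and
\[
t_n=\sum_{j=1}^n\theta_j,\qquad\theta_j=\tfrac12\eta_j(h_j|\ell_j'|).
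\]
By Lemma \ref{lem:sep}, $\theta_j\asymp1$.

\begin{lem}\label{lem:surv}
Assume (A1-2). Let $-1\leq p\leq n$ and $k=n-p$.
\begin{enumerate}
\item $\|S_{p,n}\|\leq C\exp(-ck/T)$. If $k\geq T$, then $S_{p,n}\leq C\exp(-ck/T)\,S_{p,p+T}$.
\item For $n\geq0$, $F_n\leq Cm_n$ and $0\leq F_n-F_{n-1}\leq Cm_n/(n+1)$. For $n\geq C$, $F_n\geq cm_n$.
\item If $k\leq T$, then $S_{p,n}(x,x+z)\leq C(1+k|z|)^{-8}$.
\item If $d=1$, $p\geq0$ and $1\leq k\leq T$, then for every $x$,
\[
\int_{-1/2}^{1/2}\big|S_{p,n}(x,x+z)-\exp\{-|z|(t_n-t_p)\}\big|\,dz\leq C(k^{-3/2}+T^{-1}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $z=y-x$. After $i$ steps the gap is $z+V_i$ modulo $\Z^d$, where $V_i$ is the sum of the first $i$ increments
$\zeta$. By Lemma \ref{lem:step}(2) with $\psi=h_j$, each increment has conditional mean $\mathcal{O}(\kappa^2)$.
The moment bounds of Lemma \ref{lem:step}(1,3) survive the reweighting. So $V_i=V_i^0+\mathcal{O}(\kappa^2i)$, where
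$V^0$ is a martingale with
\begin{equation}\label{eq:mart}
\|V_i^0\|_2\geq c\kappa\sqrt i,\qquad\|V_i^0\|_q\leq C_q\kappa\sqrt i .
\end{equation}
For $i\leq T$ we have $\kappa\sqrt i\leq C\kappa^{2/3}$, so $\kappa^2i$ is negligible compared with $\kappa\sqrt i$.

\textbf{Part 1.} We claim that for $i\leq T$,
\begin{equation}\label{eq:spread}
\E|z+V_i|_{\X}\geq c(|z|+\kappa\sqrt i).
\end{equation}
Indeed, $\E|z+V_i^0|\geq\|z+V_i^0\|_2^3/\|z+V_i^0\|_4^2\geq c(|z|+\kappa\sqrt i)$, and $|w|_{\X}\geq|w|-2|w|^2$ on
$\R^d$. This proves \eqref{eq:spread} when $|z|$ is below a small constant. For larger $|z|$, use
$\E|z+V_i|_{\X}\geq|z|-C\kappa\sqrt T$.

By Lemma \ref{lem:step}(4) and \eqref{eq:spread}, there is a constant $k_0$ such that for $k_0\leq k\leq T$,
\[
\E[H]\geq\sum_{i=0}^{k-1}\{c(|z|+\kappa\sqrt i)-C\kappa\}\geq ck(|z|+\kappa\sqrt k).
\]
Also $\|H\|_2\leq Ck(|z|+\kappa\sqrt k)$ for all $k\leq T$. The Paley--Zygmund inequality gives
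$\mathbb{P}(H\geq\E[H]/2)\geq c$. Therefore
\begin{equation}\label{eq:kill}
1-S_{p,n}(x,y)\geq c\min\{1,\kappa k^{3/2}\},\qquad k_0\leq k\leq T .
\end{equation}
In particular $\|S_{p,p+T}\|\leq1-c$ for every $p$. Part 1 follows by the Markov property.

\textbf{Part 2.} Take $p=-1$ and $z=0$. The lower bound follows from \eqref{eq:kill} and the monotonicity of $F_n$.
The upper bound follows from $F_n\leq\min\{1,\E[H]\}$. By the Cauchy--Schwarz inequality and part 1,
\[
F_n-F_{n-1}\leq C\|V_{n+1}\|_2\,S_{-1,n-1}(x^*,x^*)^{1/2}
\leq C\{\kappa\sqrt{n+1}+\kappa^2(n+1)\}\exp(-cn/T).
\]
As $\kappa T^{3/2}\asymp1$, this is at most $Cm_n/(n+1)$.

\textbf{Part 3.} We may assume $k|z|\geq1$. Let $H^0=\sum_{j=p+1}^n\{\ell_j(X_j)-\ell_j(X_j+z)\}^+$. For every $z$
and $k\leq T$, \eqref{eq:mart} gives
\begin{equation}\label{eq:freeze}
\|H-H^0\|_8\leq C\sum_{i=1}^k\|V_i\|_8\leq C\kappa k^{3/2}\leq C .
\end{equation}
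Each term of $H^0$ lies in $[0,C|z|]$. Given the past, $X_j$ has density at least $c$. By Lemma \ref{lem:sep},
each term has conditional mean at least $4c_1|z|$ for a constant $c_1>0$. The Azuma--Hoeffding inequality gives
$\mathbb{P}(H^0<2c_1k|z|)\leq\exp(-ck)$. With \eqref{eq:freeze} and Markov's inequality,
\[
S_{p,n}(x,x+z)\leq\exp(-c_1k|z|)+\exp(-ck)+C(k|z|)^{-8}.
\]
Since $|z|$ is bounded, this proves part 3.

\textbf{Part 4.} By Taylor's formula,
\begin{equation}\label{eq:taylor}
H^0=\frac{|z|}2\sum_{j=p+1}^n|\ell_j'(X_j)|-\frac z2\sum_{j=p+1}^n\ell_j'(X_j)+\mathcal{O}(kz^2).
\end{equation}
The process $(X_j)$ is itself a Markov chain. Its transition density is bounded below, and it is within
$C\kappa^2$ of $M(u,u')h_j(u')/M(h_j)(u)$. The latter kernel maps the probability density $\eta_{j-1}h_{j-1}$ to
$\eta_jh_j$. By Doeblin's argument, the law of $X_j$ given $X_i$ is within $C\{(1-c)^{j-i}+\kappa^2\}$ of
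$\eta_jh_j$ in total variation. For uniformly bounded functions $\psi_j$, expanding the square gives
\begin{equation}\label{eq:lln}
\Big\|\sum_{j=p+1}^n\{\psi_j(X_j)-\eta_j(h_j\psi_j)\}\Big\|_2^2\leq C(k+\kappa^2k^2)\leq Ck .
\end{equation}
Next, $h_j\ell_j'=g_j'M(h_{j+1})$, and $M(u,u')$ depends only on $u'-u$. Integration by parts gives
\[
\eta_j(h_j\ell_j')=-\int\eta_j'h_j-\int\eta_jg_j\{M(h_{j+1})\}'=-\int\eta_j'h_j+\int\eta_{j+1}'h_{j+1}.
\]
The derivatives $\eta_j'$ are uniformly bounded, so $\sum_{j=p+1}^n\eta_j(h_j\ell_j')$ telescopes to
$\mathcal{O}(1)$. This is why one clock serves for both signs of $z$. Combining this with
\eqref{eq:freeze}--\eqref{eq:lln},
\[
\big\|H-|z|(t_n-t_p)\big\|_2\leq C(|z|\sqrt k+kz^2+\kappa k^{3/2}).
\]
Now use $|\exp(-a)-\exp(-a')|\leq|a-a'|\{\exp(-a)+\exp(-a')\}$, the Cauchy--Schwarz inequality, part 3 and
$t_n-t_p\asymp k$. The integrand in part 4 is at most
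\[
C(|z|\sqrt k+kz^2+\kappa k^{3/2})(1+k|z|)^{-4}.
\]
Its integral is at most $C(k^{-3/2}+\kappa\sqrt k)$, and $\kappa\sqrt k\leq C/T$.
\end{proof}

\section{The Renewal Equation}\label{app:renewal}

In this appendix (A1-2) hold and $N\geq\kappa^{-2}$. For $0\leq p\leq n$ put
\[
q_{p,n}=\int\bar h_p(x)S_{p,n}(x,y)\,\bar\nu_p(d(x,y)).
\]
This is the weight of the pairs that are formed at time $p$ and are still together at time $n$. By Lemma
\ref{lem:split}, $q_{p,n}\leq C\zz_p$ and $q_{n,n}\asymp\zz_n$. By Lemma \ref{lem:surv}(1),
\begin{equation}\label{eq:old}
q_{p,n}\leq C\exp\{-c(n-p)/T\}\,q_{p,p+T}\qquad\text{if }n-p\geq T .
\end{equation}
Sequences are extended by zero to negative indices, and $*$ denotes their convolution. For $j\geq0$ set
\[
K_j=\frac{\exp(-j/T)}{1+j},\qquad\Lambda_j=\sum_{i=0}^jK_i\asymp\log(2+j\wedge T),\qquad
\gamma_j=\frac{m_j}{\Lambda_j}.
\]
Note that $\gamma_j\geq c\kappa$, and that $\gamma_i\leq C\gamma_j$ whenever $i\leq2j$.

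\begin{proof}[Proof of Proposition \ref{prop:gap}]
Write $k=n-p$. We use Lemmas \ref{lem:renewal} and \ref{lem:invert} below.

\textbf{The case $d\geq2$.} Lemmas \ref{lem:renewal} and \ref{lem:surv}(2) give $\zz_n\leq Cq_{n,n}\leq Cm_n$. For
$k\leq T$, Lemmas \ref{lem:smooth} and \ref{lem:surv}(3) give
\[
q_{p,n}\leq C\zz_p\int_{\X}(1+k|z|)^{-8}dz+C\kappa\leq C\zz_p(1+k)^{-2}+C\kappa .
\]
For $k>T$ use \eqref{eq:old}. Insert these bounds in Lemma \ref{lem:renewal}, and use $\zz_p\leq Cm_n$ for the
terms with $k\geq J$. For any $J\geq1$ and $n\geq C$ we obtain
\[
cm_n\leq F_n\leq C\sum_{k<J}\zz_{n-k}+Cm_n\big\{J^{-1}+((n+1)\wedge T)^{-1/2}\big\}.
\]
Fix $J$ large. If $n$ and $l$ exceed a constant, the last term can be absorbed on the left. Since
$\zz_{j+1}\asymp\zz_j$, this gives $\zz_n\geq cm_n$. For bounded $n$, $\zz_n\geq\kappa\geq cm_n$.

\textbf{The case $d=1$.} Put
\[
w_p=\kappa+2\int\bar h_p(x)\pi_p(x,x)\,dx .
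\]
By Lemma \ref{lem:smooth}, $w_p\asymp\zz_p$. Let $1\leq k\leq T$. In $q_{p,n}$ we make three replacements.
Replacing $\bar\nu_p$ by $\pi_p$ costs $C\kappa$. Replacing $S_{p,n}(x,x+z)$ by $\exp\{-|z|(t_n-t_p)\}$ costs
$C\zz_p(k^{-3/2}+T^{-1})$, by Lemma \ref{lem:surv}(4). Replacing $\pi_p(x,x+z)$ by $\pi_p(x,x)$, and then extending
the integral in $z$ to $\R$, costs $C\zz_pk^{-2}$. Hence
\begin{equation}\label{eq:tail}
\Big|q_{p,n}-\frac{w_p}{t_n-t_p}\Big|\leq Cw_p(k^{-3/2}+T^{-1})+C\kappa,\qquad1\leq k\leq T .
\end{equation}

We now group the times according to the clock. Let $\theta=\sup_j\theta_j$ and $i(p)=\lfloor t_p/\theta\rfloor$.
Then $i(0)=0$, the increments of $i$ are $0$ or $1$, and each value $j\geq0$ is taken between $1$ and $C$ times.
Let $n(j)$ be the last time at which it is taken, and put
\[
v_j=\frac1\theta\sum_{p:\,i(p)=j}w_p,\qquad\tilde F_j=F_{n(j)},\qquad
e_j=(1+j)^{-3/2}+T^{-1}\exp(-cj/T).
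\]
Let $n=n(j)$, $p\leq n$ and $k'=j-i(p)$. Then $k'\leq k$, $1+k'\asymp1+k$ and
$|t_n-t_p-\theta(1+k')|\leq2\theta$. It follows that
\[
|q_{p,n}-\theta^{-1}w_pK_{k'}|\leq Cw_pe_{k'}+C\kappa\exp(-ck/T).
\]
Indeed, for $1\leq k\leq T$ this follows from \eqref{eq:tail} and $|K_{k'}-(1+k')^{-1}|\leq1/T$. For $k=0$ both
terms on the left are $\mathcal{O}(w_p)$. For $k>T$ each of them is bounded by the right side, using
\eqref{eq:old} and \eqref{eq:tail} at $k=T$.

Sum over $p$ and apply Lemma \ref{lem:renewal}. Since $\kappa((n+1)\wedge T)\leq C\gamma_j$, we get
\[
|(K*v)_j-\tilde F_j|\leq C(e*v)_j+C\gamma_j .
\]
By Lemma \ref{lem:split}, $v_{i(p)}\asymp\zz_p$ for every $p$. Together with Lemma \ref{lem:surv}(2) and
$n(j)+1\asymp j+1$, this verifies the hypotheses of Lemma \ref{lem:invert}. Thus
$\zz_p\asymp v_{i(p)}\asymp\gamma_{i(p)}\asymp\gamma_p$.
\end{proof}

\begin{lem}\label{lem:renewal}
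For $n\geq0$,
\[
\Big|\sum_{p=0}^nq_{p,n}-F_n\Big|\leq C\kappa\,((n+1)\wedge T)\leq\frac{Cm_n}{((n+1)\wedge T)^{1/2}} .
\]
\end{lem}

\begin{proof}
Let $\psi_p(x,y)=\bar h_p(x)S_{p,n}(x,y)$ and $\tilde\psi_p(x,y)=\{g_p(x)\wedge g_p(y)\}\psi_p(x,y)$. By
\eqref{eq:resample} and \eqref{eq:gerr}, for $0\leq p\leq n$,
\[
\E[\bar\mu_p(\psi_p)]=\E[\bar\mu_{p-1}(\check M(\tilde\psi_p))]+q_{p,n}+\mathcal{O}(\kappa\|S_{p,n}\|).
\]
Now $\tilde\psi_p(x,y)=h_p(x)\exp(-\{\ell_p(x)-\ell_p(y)\}^+)S_{p,n}(x,y)$. By the definition of the auxiliary
chain and \eqref{eq:dens},
\[
\check M(\tilde\psi_p)(x,y)=M^f(h_p)(x)\,S_{p-1,n}(x,y)=\psi_{p-1}(x,y)+\mathcal{O}(\kappa^2\|S_{p,n}\|).
\]
Summing over $p$ and using Lemma \ref{lem:surv}(1),
\[
\E[\bar\mu_n(\psi_n)]=\psi_{-1}(x^*,x^*)+\sum_{p=0}^nq_{p,n}+\mathcal{O}\big(\kappa((n+1)\wedge T)\big).
\]
Here $\psi_{-1}(x^*,x^*)=1-F_n$. The left side is $\E[\eta_n^{N,f}(g_n^{N,f}\bar h_n)]$. By
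\eqref{eq:lq}--\eqref{eq:gerr} it equals $\eta_n(h_n)+\mathcal{O}(\kappa)=1+\mathcal{O}(\kappa)$.
\end{proof}

It remains to invert the convolution with $K$. The error term $e*v$ is as large as $v$ itself, so it cannot be
absorbed pointwise. It can be absorbed after averaging over a long window.

\begin{lem}\label{lem:invert}
Let $v,e,\tilde F$ be non-negative sequences with the following properties.
\begin{enumerate}
\item $v$ is bounded, $v_0\asymp\kappa$ and $v_{j+1}\asymp v_j$.
\item $\tilde F_j\leq Cm_j$ and $0\leq\tilde F_j-\tilde F_{j-1}\leq Cm_j/(j+1)$ for $j\geq0$, and
$\tilde F_j\geq cm_j$ for $j\geq C$.
\item $\sum_je_j\leq C$, and $R:=K*v-\tilde F$ satisfies $|R_j|\leq C(e*v)_j+C\gamma_j$.
\end{enumerate}
If $T$ exceeds a constant that depends only on the constants above, then $v_j\asymp\gamma_j$ for all $j\geq0$.
\end{lem}

\begin{proof}
\textbf{The renewal sequence.} Define $u$ by $(u*K)_j=1$ for all $j\geq0$. Kaluza's theorem \cite{kaluza} states
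that if $K$ is positive and log-convex with $K_0=1$, then all non-constant coefficients of the power series
$1/\sum_jK_js^j$ are non-positive. The $u_j$ are the partial sums of these coefficients, so $u$ is non-increasing.
Hence $u_j\leq1/\Lambda_j$. Also $u_0=1$ and $u_j\leq1-K_1\leq3/4$ for $j\geq1$, so
\[
1=\sum_{i=0}^{2j}u_iK_{2j-i}\leq\frac{1+\frac34(j-1)}{j+2}+u_j\Lambda_j\leq\frac34+u_j\Lambda_j .
\]
Thus $u_j\asymp1/\Lambda_j$, and $\sum_{i\leq j}u_i\leq C(j+1)/\Lambda_j$.

Let $y_j=\sum_{i=0}^ju_{j-i}(\tilde F_i-\tilde F_{i-1})$. Then $y_j\geq u_j\tilde F_j\geq c\gamma_j$ for $j\geq C$.
Splitting the sum at $i=j/2$ gives, for all $j$,
\[
y_j\leq u_{\lceil j/2\rceil}\tilde F_j+\frac{Cm_j}{j+1}\sum_{i\leq j}u_i\leq C\gamma_j .
\]
For $2\leq J\leq T$, let $I$ be the indicator of $\{0,\dots,J-1\}$ and let $\bar u_j=u_j-u_{j-J}$. Then
$\bar u*K=I$ and $\bar u*\tilde F=I*y$. By the monotonicity of $u$,
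\begin{equation}\label{eq:window}
I*v=I*y+\bar u*R,\qquad\sum_j|\bar u_j|\leq2\sum_{j<J}u_j\leq\frac{CJ}{\log J}.
\end{equation}
Until $J$ is fixed, constants depend on $J$ only where indicated.

\textbf{Upper bound.} Let $\mathsf{M}=\sup_j(I*v)_j/(J\gamma_j)$, which is finite. By hypothesis 3,
$(I*|R|)_j\leq C(\mathsf{M}+1)J\gamma_j$. Convolving \eqref{eq:window} with $I$ gives
\[
(I*I*v)_j\leq CJ^2\gamma_j\Big(1+\frac{\mathsf{M}+1}{\log J}\Big).
\]
For $0\leq i<J$ we have $(I*I)_i+(I*I)_{i+J}=J$. Hence $J(I*v)_j\leq(I*I*v)_j+(I*I*v)_{j+J}$. For $j\geq J$ we
have $\gamma_{j+J}\leq C\gamma_j$. For $j<J$, hypothesis 1 gives $(I*v)_j\leq C_J\gamma_j$. Together these yield
\[
\mathsf{M}\leq C_J+C+\frac{C(\mathsf{M}+1)}{\log J}.
\]
Choose a constant $J$ with $C/\log J\leq1/2$. Then $\mathsf{M}\leq C$, and so $v_j\leq C\gamma_j$.

\textbf{Lower bound.} We now know that $|R_j|\leq C\gamma_j$. Apply \eqref{eq:window} with a new $J\geq C$. For
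$j\geq2J$,
\[
(I*v)_j\geq cJ\gamma_j-\frac{CJ\gamma_j}{\log J}.
\]
Choose a constant $J$ for which the right side is at least $cJ\gamma_j/2$. By hypothesis 1,
$(I*v)_j\leq C_Jv_j$, so $v_j\geq c\gamma_j$ for $j\geq2J$. For $j<2J$, both $v_j$ and $\gamma_j$ are of order
$\kappa$.
\end{proof}

\end{document}
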